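# Access-Redundancy Tradeoffs Can Be Discontinuous at Zero Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $\mathbf x\in\mathbb R^k$ is stored as $n$ real linear combinations, so that for each $\mathbf w\in\mathcal A^k$ the value $\mathbf w^T\mathbf x$ can be decoded linearly from $\ell$ of them. Li and Wootters introduced a version of this problem with an error parameter $\varepsilon$. We ask whether its optimal tradeoff tends to the exact one as $\varepsilon\to0$, and we show that it need not.

Let $b$ queries share the accessed symbols, let $Q=|\mathcal A|^b$, and let $n/k=Q^s$ for a fixed $s>0$. As $Q\to\infty$, the optimal ratio $\ell/k$ with vanishing error tends to $1/(1+s)$, whatever the set $\mathcal A$. For every non-integer $s$, exact recovery needs a strictly larger ratio in two cases: one query over a large set that is linearly independent over $\mathbb Q$, and a large batch of $\pm1$ queries. In the first case, at $s=1/2$, the limiting ratios are $2/3$ with vanishing error and $1$ without error. For one query over an arithmetic progression, the two limits agree. The case of a single $\pm1$ query remains open, but we show that the lower bound of Li and Wootters survives vanishing error.

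## I. Introduction

This paper concerns storing real data so that quantized linear functions of it can be evaluated from few stored symbols. A vector $\mathbf x\in\mathbb R^k$ is encoded into $n$ real numbers, one per node. A user who holds $\mathbf w\in\mathcal A^k$, for a finite set $\mathcal A\subset\mathbb R$, reads at most $\ell$ nodes and outputs $\mathbf w^T\mathbf x$. The aim is to keep both the *redundancy ratio* $\nu=n/k$ and the *access ratio* $\lambda=\ell/k$ small.

Ho, Bruck and Agrawal [4] built such schemes from covering codes. Ramkumar, Raviv and Tamo [2], [3] improved them, and extended them to larger coefficient sets and to several queries answered jointly. For $\mathcal A=\{\pm1\}$, Li and Wootters [1] sharpened the lower bound of [2]. They also proposed allowing a squared error of $\varepsilon k\|\mathbf x\|_2^2$, and found that at $\varepsilon=0.1$ one can beat their bound for exact recovery. The scheme that does so discards an $\varepsilon$ fraction of the data, so its advantage disappears with $\varepsilon$. This suggests a question: *is an arbitrarily small error worth anything?*

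**Our Contributions.** Throughout, encoding and decoding are linear and nodes hold exact real numbers. We write $q=|\mathcal A|$, allow $b$ simultaneous queries, and put $Q=q^b$.

- **The tradeoff with vanishing error.** We extend the lower bound of [1] to approximate recovery, for every $\mathcal A$ and $b$ (Theorem 1). We then give a construction that matches it as $Q\to\infty$. At redundancy $Q^s$, the optimal access ratio with vanishing error is $1/(1+s)+o(1)$ (Theorem 2 and Corollary 1). For one query and $1/\lambda$ an integer, an explicit scheme has redundancy within a factor $e$ of optimal, for every $q$ (Proposition 1).

- **Exact recovery can be strictly harder.** Fix a non-integer $s>0$. We prove that the exact access ratio stays bounded away from $1/(1+s)$ for one query over a large $\mathbb Q$-linearly independent set (Theorem 3), and for a large batch of $\pm1$ queries (Theorem 4). In the first case we find the limiting exact ratio on infinitely many intervals of $s$.

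- **Where the gap closes.** For integer $s$, exact protocols reach $1/(1+s)+o(1)$ with only a polylogarithmic factor more storage (Proposition 2). For one query over an arithmetic progression, they reach it for every $s$ (Proposition 3). Hence large coefficient sets of equal size can have different exact tradeoffs, which cannot happen for sets of size two [2].

**Outline.** Section II gives definitions and background. Section III treats approximate recovery. Section IV treats exact recovery and compares the two.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\log$ is to base $2$. The number of nonzero entries of $\mathbf z$ is $\|\mathbf z\|_0$, and $\mathbf 1_{\mathcal R}$ is the indicator vector of a set $\mathcal R$. Shannon entropy is denoted by $H$, and
$$H_Q(x)=x\log_Q(Q-1)-x\log_Qx-(1-x)\log_Q(1-x).$$
We assume $q\ge2$, and $\Delta$ is the smallest distance between two elements of $\mathcal A$.

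### A. Problem Statement

The stored vector is $\mathbf D^T\mathbf x$, where $\mathbf D\in\mathbb R^{k\times n}$. For $\mathcal S\subseteq[n]$, let $V_{\mathcal S}$ be the span of the columns indexed by $\mathcal S$. The nodes in $\mathcal S$ give $\mathbf v^T\mathbf x$ for every $\mathbf v\in V_{\mathcal S}$, and this differs from $\mathbf w^T\mathbf x$ by at most $\|\mathbf w-\mathbf v\|_2\|\mathbf x\|_2$.

**Definition 1 (Protocol).** A *$b$-fold $\mathcal A$-protocol with error $\varepsilon\geq 0$* and parameters $(k,n,\ell)$, where $\ell\le n$, is a matrix $\mathbf D\in\mathbb R^{k\times n}$ with the following property. For all $\mathbf w^1,\dots,\mathbf w^b\in\mathcal A^k$ there is a set $\mathcal S$ of at most $\ell$ nodes such that $\operatorname{dist}(\mathbf w^i,V_{\mathcal S})^2\le\varepsilon k$ for every $i$. The protocol is *exact* if $\varepsilon=0$.

The case $b=1$, $\mathcal A=\{\pm1\}$ is the setting of [1].

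**Definition 2 (Optimal access ratio).** Fix $\mathcal A$, $b$ and $\varepsilon$. A pair $(\nu,\lambda)$ is *feasible* if it is the limit of $(n/k,\ell/k)$ along a sequence of protocols with $k\to\infty$. For $\nu\ge1$, let $\lambda^b_{\mathcal A}(\nu,\varepsilon)$ be the infimum of all $\lambda$ with $(\nu,\lambda)$ feasible. Let
$$\lambda^b_{\mathcal A}(\nu,0^+)=\lim_{\varepsilon\downarrow0}\lambda^b_{\mathcal A}(\nu,\varepsilon).$$

Clearly $\lambda^b_{\mathcal A}(\nu,0^+)\le\lambda^b_{\mathcal A}(\nu,0)$, and our question is whether the inequality can be strict.

A single protocol with $n\le\nu k$ makes $(\nu,\ell/k)$ feasible: repeat it on many blocks and pad with zero columns. We will also use the fact that any $b$ queries split $[k]$ into at most $Q$ *classes*, on each of which every query is constant.

### B. Prior Work

*1) Bounds and constructions.* A $t$-dimensional subspace contains at most $2^t$ sign vectors [7]. Li and Wootters apply this to sets of more than $\ell$ nodes, chosen by a covering design. They conclude that an exact feasible pair for one $\pm1$ query, with $\lambda\le1/2$, has $\nu H_2(\lambda/\nu)\ge1$. They give no lower bound for $\varepsilon>0$.

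The non-systematic construction of [2] achieves $(2^{k_0-1}/k_0,1/k_0)$ for $\{\pm1\}$. For a general set, storing every pattern on blocks of length $k_0$ achieves $(q^{k_0}/k_0,1/k_0)$, and [3] roughly halves this storage for arithmetic progressions of odd prime size. The authors of [3] remark that the equivalence of all two-element sets does not appear to extend to larger sets.

*2) Related techniques.* Reading a small term off nearly cancelling linear forms is the idea behind border rank [5]. Jeong et al. [6] used it to separate approximate from exact coded matrix multiplication in the presence of stragglers. Our main construction combines this idea with a de Bruijn network, in the spirit of the bounded-depth switching networks of Pippenger and Yao [9]. Our exact lower bounds count grid points in subspaces, as do Halász-type inequalities [8]. They pass from random erasures to weight enumerators, as in the work of Samorodnitsky [11].

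## III. Approximate Recovery

### A. General Lower Bound

To carry the argument of [1] over to $\varepsilon>0$, we need to count points near a subspace.

**Lemma 1.** *Let $V\subseteq\mathbb R^k$ be a subspace and let $\varepsilon>0$. The number of $\mathbf w\in\mathcal A^k$ with $\operatorname{dist}(\mathbf w,V)^2\le\varepsilon k$ is at most $q^{\dim V}\exp\big(5k(\varepsilon/\Delta^2)^{1/3}\big)$.*

*Proof.* Let $d=\dim V^\perp$ and $U_d=V^\perp$. For $r=d,\dots,1$, the orthogonal projection $P$ onto $U_r$ has trace $r$, so $\|P\mathbf e_{i_r}\|_2^2\ge r/k$ for some index $i_r$. Set $\mathbf u_r=P\mathbf e_{i_r}/\|P\mathbf e_{i_r}\|_2$ and $U_{r-1}=U_r\cap\mathbf u_r^\perp$. The $\mathbf u_r$ form an orthonormal basis of $V^\perp$. Entry $i_r$ is at least $\sqrt{r/k}$ in $\mathbf u_r$, and is zero in $\mathbf u_1,\dots,\mathbf u_{r-1}$.

A nonnegative unimodal function $F\le1$ satisfies $\sum_{a\in\mathcal A}F(a)\le1+\Delta^{-1}\int F$. Fix $\beta>0$, and sum over $w_{i_d}$, then over $w_{i_{d-1}}$, and so on. This gives
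$$\sum_{\mathbf w\in\mathcal A^k}\prod_{r=1}^de^{-\beta(\mathbf u_r^T\mathbf w)^2}\le q^{k-d}\prod_{r=1}^d\Big(1+\frac1\Delta\sqrt{\frac{\pi k}{\beta r}}\Big)\le q^{\dim V}e^{2k\sqrt{\pi/\beta}/\Delta}.$$
Each point being counted contributes at least $e^{-\beta\varepsilon k}$ to the left side. Take $\beta=(\varepsilon\Delta)^{-2/3}$ and use $1+2\sqrt\pi<5$. ∎

**Theorem 1 (General Lower Bound).** *Let $(\nu,\lambda)$ be feasible for $b$-fold $\mathcal A$-protocols with error $\varepsilon>0$, and put $\delta=5b(\varepsilon/\Delta^2)^{1/3}$. Then for every $\theta\in(0,1]$,*
$$Q\,\theta^\lambda\le e^\delta\big(1+(Q-1)\theta\big)^\nu.\tag{1}$$
*In particular, if $0<\lambda/\nu\le1-1/Q$, then $\nu H_Q(\lambda/\nu)\ge1-\delta/\ln Q$.*

*Proof.* As a substitute for the covering design of [1], put each node in a set $\mathcal T$ independently with probability $\theta$. Each of the $Q^k$ batches of queries has its access set inside $\mathcal T$ with probability at least $\theta^\ell$. By Lemma 1, this holds for at most $Q^{|\mathcal T|}e^{\delta k}$ batches at once. Taking expectations,
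$$Q^k\theta^\ell\le e^{\delta k}\big(1+(Q-1)\theta\big)^n.$$
Taking $k$th roots and passing to the limit gives (1). For the last statement, use $\theta=\lambda/((Q-1)(\nu-\lambda))$. ∎

For $Q=2$ and $\varepsilon\to0$, this recovers the bound of [1].

### B. Constructions

*1) One free coordinate per access.* We start with a simple scheme that shows what a small error can do.

**Proposition 1.** *For $b=1$, every $\mathcal A$, every integer $k_0\ge2$ and every $\varepsilon>0$, the pair $(q^{k_0-1}/k_0,1/k_0)$ is feasible.*

*Proof.* Split $\mathbf x$ into $m$ blocks $(x_i,\mathbf x_i')\in\mathbb R\times\mathbb R^{k_0-1}$, and fix a small $\tau>0$. Store $y_0=\sum_ix_i$, and store $y_{i,\mathbf u}=x_i+\tau\mathbf u^T\mathbf x_i'$ for all $i\in[m]$ and $\mathbf u\in\mathcal A^{k_0-1}$. For a query with blocks $(w_i,\mathbf u_i)$, output
$$\sum_i(w_i+\tau^{-1})y_{i,\mathbf u_i}-\tau^{-1}y_0=\mathbf w^T\mathbf x+\tau\sum_iw_i\mathbf u_i^T\mathbf x_i'.$$
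The error parameter is at most $\tau^2\max_{a\in\mathcal A}a^4$. The scheme stores $mq^{k_0-1}+1$ symbols and reads $m+1$ of them. ∎

Let $\lambda=1/k_0$, take $\theta=\lambda/((q-1)\nu)$ in (1), and let $\varepsilon\to0$. This gives $\nu\ge q^{k_0}/(e(q-1)k_0)$, so Proposition 1 is within a factor $e$ of optimal. For ternary weights it gives $(3/2,1/2)$, where the exact scheme of [3] gives $(2,1/2)$.

*2) Routing.* In Proposition 1, each accessed node handles a whole number of coordinates. To remove this restriction, we gather coordinates of equal weight along paths in a network. Every edge is a stored symbol, and every internal vertex on a path supplies one free coordinate.

**Theorem 2 (Routing Construction).** *Fix $s>0$. For all $\mathcal A$, $b$ and $\varepsilon>0$,*
$$\lambda^b_{\mathcal A}(Q^s,\varepsilon)\le\frac1{1+s}+o(1),$$
*where the term $o(1)$ depends only on $s$ and $Q$, and tends to zero as $Q\to\infty$.*

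*Proof.* Assume that $Q$ is large, and set
$$L=\lceil\log Q+3\log\log Q\rceil,\qquad\sigma=\lfloor s\log Q-7\log\log Q\rfloor,\qquad m=\sigma+1,$$
$$N=2^{L-1},\qquad r=\lfloor N/m\rfloor-Q,\qquad g=\lceil r/L\rceil,\qquad M=12L^2.$$
Then $mr=(1-o(1))N$ and $g=o(r)$. There will be $N$ *target* coordinates and $N'=(r-g)(L-1)$ *helper* coordinates, so $k=N+N'$.

Given the queries, cut each class of targets into ordered $m$-tuples, leaving fewer than $m$ targets per class. This produces at least $r$ disjoint tuples. List $r$ of them, and give the $j$th one the *tag* $j\bmod M$.

An *address map* is an injection $\pi:[N]\to\{0,1\}^L$. Concatenating the addresses of a tuple gives a string of length $mL=L+\sigma L$. We use two kinds of substrings:

- For $0\le i\le L$, *window $i$* consists of bits $i\sigma+1,\dots,i\sigma+L$.
- For $1\le i\le L$, *segment $i$* consists of bits $(i-1)\sigma+1,\dots,i\sigma+L$. It begins with window $i-1$ and ends with window $i$.

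The address in slot $c\in\{0,\dots,\sigma\}$ occupies bits $cL+1,\dots,cL+L$. It lies inside segment $i$ whenever $(i-1)\sigma\le cL\le i\sigma$. We assign the slot to the least such $i\in[L]$.

Call a tuple *blocked* if, for some $1\le i\le L-1$, an earlier tuple with the same tag has the same window $i$.

**Claim 1.** *There are $K=O(L^3)$ address maps such that, for every list of $r$ disjoint tuples, one of the maps blocks fewer than $g$ tuples.*

We first use the claim to finish the proof. A *vertex* is a quadruple $(\pi,t,i,v)$ consisting of one of the $K$ maps, a tag, an index $0\le i\le L$, and a string $v\in\{0,1\}^L$. To the vertices with $1\le i\le L-1$, assign vectors $\mathbf h(\pi,t,i,v)$ on the helper coordinates so that any $N'$ of them are linearly independent. Vandermonde vectors will do. Put $\mathbf h=\mathbf 0$ when $i\in\{0,L\}$.

The matrix $\mathbf D$ contains the unit vectors of the targets. For each $\pi$, $t$, $i\in[L]$ and $z\in\{0,1\}^{L+\sigma}$, it also contains the column
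$$\mathbf h(\pi,t,i,z^+)-\mathbf h(\pi,t,i-1,z^-)+\tau\mathbf 1_{\mathcal R}.$$
Here $z^-$ and $z^+$ are the first and last $L$ bits of $z$. The set $\mathcal R$ consists of the targets whose addresses under $\pi$ appear in $z$ in the slots assigned to segment $i$. Thus
$$n=N+KML2^{L+\sigma}=O(L^62^\sigma N)\le Q^sk.$$

To answer the queries, choose a map as in the claim and keep exactly $r-g$ unblocked tuples. For each kept tuple $T$, read the columns $\mathbf d_1,\dots,\mathbf d_L$ given by its tag and its segments. Read every target outside the kept tuples directly. The sums telescope:
$$\mathbf d_1+\dots+\mathbf d_L=\tau\mathbf 1_T,\qquad\mathbf d_1+\dots+\mathbf d_i=\mathbf h_{T,i}+\tau\mathbf 1_{T_i}\quad(1\le i<L).$$
Here $T_i\subseteq T$, and $\mathbf h_{T,i}$ is the vector of the vertex given by window $i$ of $T$.

Each query is constant on $T$, so the first identity recovers its target part exactly. The kept tuples are unblocked, so the $N'$ vectors $\mathbf h_{T,i}$ belong to distinct vertices and form a basis of the helper space. The second identity therefore recovers the helper part with an error of norm at most $C\tau$. There are finitely many bases and queries, so $C$ can be chosen independently of them and of $\tau$. We take $\tau$ small enough that $C^2\tau^2\le\varepsilon k$.

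Finally, $N-m(r-g)=o(rL)$. Hence $\ell=(1+o(1))rL$ and $k=(1+o(1))r(L+\sigma)$, which gives $\ell/k\to1/(1+s)$.

It remains to prove Claim 1. Fix a list, choose $\pi$ uniformly at random, and expose it one tuple at a time. At least $2^{L-1}$ addresses are always unused. A window meets at most two addresses, so it takes any given value with conditional probability at most $2^L\cdot2^{-2(L-1)}=4\cdot2^{-L}$. At most $N/M$ earlier tuples have the same tag as the current one. The current tuple is therefore blocked with conditional probability at most
$$L\cdot\frac NM\cdot4\cdot2^{-L}=\frac1{6L}.$$
So at least $g$ tuples are blocked with probability at most $\binom rg(6L)^{-g}\le(e/6)^g\le2^{-g}$. There are at most $2^{LN}$ lists. By a union bound, $K=\lfloor LN/g\rfloor+1=O(L^3)$ independent maps work with positive probability. ∎

### C. The Optimal Tradeoff

Taking $\theta=1/((Q-1)\nu)$ in (1) gives $Q\le e^{1+\delta}(Q\nu)^\lambda$. Letting $\varepsilon\to0$ and applying Theorem 2, we obtain the following.

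**Corollary 1.** *For fixed $s>0$, as $Q\to\infty$, uniformly in $\mathcal A$ and $b$,*
$$\lambda^b_{\mathcal A}(Q^s,0^+)=\frac1{1+s}+o(1).$$

Both constructions use decoding coefficients of order $\varepsilon^{-1/2}$. They save symbols and accesses, and we make no claim about the number of stored bits.

## IV. Exact Recovery

### A. Reduction to Spread Subspaces

In the routing construction, an accessed node both supplies a helper coordinate and helps to locate targets. An exact protocol cannot get both benefits. If $V_{\mathcal S}$ contains a unit vector, then deleting that coordinate lowers the rank, and one of the nodes becomes unnecessary. We will keep deleting coordinates until nothing more is gained.

For a subspace $V$ of $\mathbb R^I$ or $\mathbb Q^I$ and a set $J\subseteq I$, let $V[J]$ be the subspace of vectors supported in $J$.

**Definition 3 (Spread subspace).** The subspace $V$ is *$\mu$-spread* if $\dim V[J]\le|J|/\mu$ for all $J\subseteq I$.

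**Lemma 2.** *Let $1<\mu<1/\lambda$. Suppose that, for every finite $I$, every $\mu$-spread subspace of $\mathbb R^I$ of dimension at most $\lambda|I|$ contains at most $\rho^{|I|}$ points of $\mathcal A^I$. Then every exact $b$-fold $\mathcal A$-protocol with $\ell\le\lambda k$ satisfies*
$$n/k\ge c\,(q/\rho)^{b/\lambda},$$
*where $c>0$ depends only on $\lambda$ and $\mu$.*

*Proof.* Put $\kappa=1-\mu\lambda$. For an access set $\mathcal S$, let $r(I)$ be the rank of the submatrix of $\mathbf D$ with rows $I$ and columns $\mathcal S$. Choose $I\subseteq[k]$ to maximize $|I|-\mu r(I)$. Comparing with $[k]$ gives $|I|-\mu r(I)\ge\kappa k\ge\kappa|I|$. Hence $|I|\ge\kappa k$ and $r(I)\le\lambda|I|$.

Let $V$ be the column space of this submatrix. Comparing $I$ with $I\setminus J$ gives
$$\dim V[J]=r(I)-r(I\setminus J)\le|J|/\mu.$$
So every batch of queries, restricted to some $I$ with $|I|\ge\kappa k$, lies in a $\mu$-spread space spanned by at most $\lambda|I|$ restricted columns.

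Since $\mathcal A^k$ spans $\mathbb R^k$, we have $n\ge k$. For each $I$, there are then at most $(en/(\lambda|I|))^{\lambda|I|}$ such sets of columns. A union bound for a uniformly random batch gives
$$1\le\sum_{I:\,|I|\ge\kappa k}\Big[\Big(\frac{en}{\lambda\kappa k}\Big)^\lambda\Big(\frac\rho q\Big)^b\Big]^{|I|}.$$
The sum has at most $2^k$ terms, so the bracket is at least $2^{-1/\kappa}$. Rearranging proves the lemma. ∎

The gap will come from a rounding effect. As far as its sparse vectors are concerned, a $\mu$-spread space behaves as though $\mu$ were $\lceil\mu\rceil$. For a finite set $E$, let $W_p$ be a random subset containing each element independently with probability $p$.

**Lemma 3 (Rounding).** *Let $m\ge2$ be an integer and let $\mu>m-1$. There is an integer $d=d(m,\mu)$ such that, for every $\mu$-spread space $U$ with coordinate set $E$ and every $p\in(0,1]$,*
$$\mathbb E\dim U[W_p]\le|E|\,p^m\big(1+\ln(1/p)\big)^d.$$

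*Proof.* Define $f_0(W)=\dim U[W]$ and
$$f_{i+1}(W)=\max_{J\subseteq W}\big(mf_i(J)-|J|\big).$$
This is the operation that appears in the matroid union theorem [10]. Each $f_i$ is integer-valued, nondecreasing and zero on $\emptyset$. Each is also supermodular. For $f_0$, this follows from $U[W]+U[W']\subseteq U[W\cup W']$ and $U[W]\cap U[W']=U[W\cap W']$. For $f_{i+1}$, take maximizers $J,J'$ for $W,W'$, and use $J\cup J'$ and $J\cap J'$.

Let $\alpha_0=1/\mu$ and $\alpha_{i+1}=m\alpha_i-1$. Since $\alpha_0$ is below the fixed point $1/(m-1)$, the sequence decreases to $-\infty$. Let $d$ be the first index with $\alpha_d\le0$. By induction, $f_i(W)\le\alpha_i|W|\le|W|$ for $i<d$, and $f_d=0$.

Let $C_i(W)=\{e\in W:f_i(W)>f_i(W\setminus\{e\})\}$. By supermodularity and monotonicity, an element whose removal does not change $f_i(W)$ has the same property in every subset of $W$. So $f_i(C_i(W))=f_i(W)$, and therefore
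$$mf_i(W)-|C_i(W)|\le f_{i+1}(W).$$
Put $\phi_i(p)=\mathbb Ef_i(W_p)$. Differentiating, and using that $f_i$ takes integer values,
$$p\phi_i'(p)=\mathbb E\sum_{e\in W_p}\big(f_i(W_p)-f_i(W_p\setminus\{e\})\big)\ge\mathbb E|C_i(W_p)|.$$
Hence $m\phi_i-p\phi_i'\le\phi_{i+1}$.

The functions $\psi_i(u)=e^{mu}\phi_i(e^{-u})$, for $u\ge0$, thus satisfy $\psi_i'\le\psi_{i+1}$, $\psi_i(0)\le|E|$ and $\psi_d=0$. Integrating repeatedly gives
$$\psi_0(u)\le|E|\sum_{i<d}\frac{u^i}{i!}\le|E|(1+u)^d.\qquad∎$$

**Lemma 4.** *Let $m\ge2$ be an integer, let $\mu>m-1$, and let $\theta>1/m$. For all sufficiently large $R$, depending only on $m,\mu,\theta$, every $\mu$-spread space $U$ with coordinate set $E$ satisfies*
$$\sum_{\mathbf z\in U\cap\{0,\pm1\}^E}\big(R^{-\theta}/2\big)^{\|\mathbf z\|_0}\le2^{|E|/R}.$$

*Proof.* Let $x=R^{-\theta}/2$ and $f(W)=\dim U[W]$. The sum is the expected number of $\{0,\pm1\}$-vectors in $U[W_x]$, so it is at most $\mathbb E\,3^{f(W_x)}$.

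We now use a version of Fortuin's comparison inequality (see [12]). For $y\in[0,1]$,
$$1-x+x3^y\le1+2xy\le3^{2xy}.$$
Adding one element changes $f$ by an amount in $[0,1]$, and this stays true after averaging over other elements. Applying the inequality to one element at a time gives $\mathbb E\,3^{f(W_x)}\le3^{\mathbb Ef(W_{2x})}$. By Lemma 3, the last exponent is at most $|E|R^{-m\theta}(1+\theta\ln R)^d$. This is $o(|E|/R)$, since $m\theta>1$. ∎

### B. Lower Bound for Generic Coefficient Sets

We now take $\mathcal A$ to be linearly independent over $\mathbb Q$. Almost every set of size $q$ has this property, as does the set of square roots of the first $q$ primes. It lets us view points of $\mathcal A^I$ as sparse vectors in a larger spread space.

**Theorem 3 (Generic Coefficient Sets).** *Fix $s>0$ and let $j=\lceil s\rceil$. As $q\to\infty$, uniformly over all $\mathbb Q$-linearly independent sets $\mathcal A$ of size $q$,*
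$$\lambda^1_{\mathcal A}(q^s,0)\ge\min\Big\{\frac1j,\ \frac j{(j+1)s}\Big\}-o(1).$$
*If $s$ is not an integer, the minimum is strictly larger than $1/(1+s)$.*

*Proof.* Fix a positive $\lambda$ below the minimum. Put $m=j+1$, choose $\mu\in(j,1/\lambda)$, and choose $\theta>1/m$ with $(1-\theta)/\lambda>s$.

Let $V\subseteq\mathbb R^I$ be $\mu$-spread. Define $\Phi:\mathbb Q^{I\times\mathcal A}\to\mathbb R^I$ by $\Phi(\mathbf z)_i=\sum_{a\in\mathcal A}az_{i,a}$. This map is $\mathbb Q$-linear, and it is injective by our assumption on $\mathcal A$. Let $U=\Phi^{-1}(V)$.

We check that $U$ is $\mu$-spread over $\mathbb Q$. Given $J\subseteq I\times\mathcal A$, let $n_i$ be the number of its elements with first entry $i$. Label $I$ as $1,2,\dots$ so that $n_1\ge n_2\ge\cdots$. Let $B$ be the set of positions that occur as the last nonzero position of a vector in $V$. Then
$$|B\cap[i]|=\dim V[\{1,\dots,i\}]\le i/\mu.$$
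A vector of $V$ that vanishes on $B$ is zero. By injectivity, a vector of $U$ that vanishes on $B\times\mathcal A$ is also zero. Each set $\{i:n_i\ge t\}$ is an initial segment, so
$$\dim U[J]\le\sum_{i\in B}n_i=\sum_{t\ge1}\big|B\cap\{i:n_i\ge t\}\big|\le\frac1\mu\sum_{t\ge1}\big|\{i:n_i\ge t\}\big|=\frac{|J|}\mu.$$

Each point of $V\cap\mathcal A^I$ is the image of a $\{0,1\}$-vector in $U$ with exactly $|I|$ ones. Lemma 4, with $R=q$ and $|E|=q|I|$, gives $|V\cap\mathcal A^I|\le(4q^\theta)^{|I|}$ for large $q$. By Lemma 2, every exact protocol with $\ell\le\lambda k$ has
$$n/k\ge c\,(q^{1-\theta}/4)^{1/\lambda}>2q^s$$
once $q$ is large. This proves the bound. If $j-1<s<j$, both terms of the minimum exceed $1/(1+s)$. ∎

### C. Lower Bound for Batches of $\pm1$ Queries

Sign vectors are not sparse, so Lemma 4 does not apply to them directly. However, a subspace with nearly $2^{\dim V}$ sign vectors contains many sparse vectors, which we obtain by repeatedly taking differences. This leads to an exponential improvement of the bound of [7] for spread subspaces of dimension noticeably above $|I|/m$.

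**Lemma 5.** *Let $m\ge2$ be an integer, let $\mu>m-1$, and let $\theta>1/m$. There is $\gamma\in(0,1)$ such that every $\mu$-spread $V\subseteq\mathbb R^I$ contains at most $2^{(1-\gamma)\dim V+\gamma\theta|I|}$ sign vectors.*

*Proof.* Choose $\theta_0\in(1/m,\theta)$. Choose an integer $r\geq1$ so large that $r\theta_0+2\le r\theta$ and Lemma 4 holds for $\theta_0$ with $R=2^r$. Let $\beta=\dim V$, and let $B$ be a set of $\beta$ coordinates that determine the vectors of $V$.

We may assume that $V$ contains a sign vector. Let $\mathbf z_0$ be a uniformly random one. Given $\mathbf z_t$ with support $J_t$, let $\mathbf z_t'$ be a conditionally independent copy given $J_t$, and put
$$\mathbf z_{t+1}=(\mathbf z_t-\mathbf z_t')/2\in V\cap\{0,\pm1\}^I.$$
Two independent, identically distributed signs differ with probability at most $1/2$. Hence $\pi_{t,i}:=\mathbb P\{i\in J_t\}\le2^{-t}$. Define
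$$h_t=H(\mathbf z_t\mid J_t),\qquad j_t=\sum_{i\in B}\pi_{t,i},\qquad d_t=2^{-t}\beta-h_t,\qquad\Gamma_t=\sum_{i\in B}H(z_{t,i})-H(\mathbf z_t).$$
Note that $h_t\le j_t\le2^{-t}\beta$, and that $V$ contains exactly $2^{\beta-d_0}$ sign vectors.

We first bound $d_t$. The pair $(J_t,\mathbf z_t+\mathbf z_t')$ determines $J_{t+1}$. The sum $\mathbf z_t+\mathbf z_t'$ is determined by its entries in $B$. Also, a sum of two independent, identically distributed signs has entropy at most $3/2$. Therefore
$$h_{t+1}\ge H(\mathbf z_{t+1}\mid J_t,\mathbf z_t+\mathbf z_t')=2h_t-H(\mathbf z_t+\mathbf z_t'\mid J_t)\ge2h_t-\tfrac32j_t.$$
This gives $d_{t+1}\le2d_t$, so $d_t\le2^td_0$.

Next we bound $\Gamma_t$. We have $H(\mathbf z_t,\mathbf z_{t+1})=H(\mathbf z_t)+h_t$. Similarly, $H(z_{t,i},z_{t+1,i})\le H(z_{t,i})+\pi_{t,i}$ for each coordinate. Thus
$$H(\mathbf z_t)+h_t-H(\mathbf z_{t+1})=H(\mathbf z_t\mid\mathbf z_{t+1})\le\sum_{i\in B}\big(H(z_{t,i})+\pi_{t,i}-H(z_{t+1,i})\big).$$
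This says that $\Gamma_{t+1}\le\Gamma_t+j_t-h_t\le\Gamma_t+d_t$. Since $\Gamma_0\le d_0$, we get $\Gamma_r\le2^rd_0$.

Now $H(z_{r,i})\ge\pi_{r,i}\log(1/\pi_{r,i})\ge r\pi_{r,i}$, so
$$H(\mathbf z_r)\ge rh_r-\Gamma_r\ge r2^{-r}\beta-(r+1)2^rd_0.\tag{2}$$
For an upper bound, let $x=2^{-r\theta_0}/2$, and let $Z$ be the sum in Lemma 4 for $V$. Gibbs' inequality gives
$$H(\mathbf z_r)\le\log Z+\mathbb E\|\mathbf z_r\|_0\log(1/x)\le2^{-r}|I|(r\theta_0+2)\le r2^{-r}\theta|I|.\tag{3}$$
Together, (2) and (3) yield $d_0\ge\gamma(\beta-\theta|I|)$ with $\gamma=4^{-r}/2$. ∎

**Theorem 4 (Batches of $\pm1$ Queries).** *For every non-integer $s>0$ there is $\eta>0$ such that, for all sufficiently large $b$,*
$$\lambda^b_{\{\pm1\}}(2^{sb},0)\ge\frac1{1+s}+\eta.$$

*Proof.* Let $m=\lceil s\rceil+1$, so that $m-1<1+s<m$. Choose $\mu\in(m-1,1+s)$ and $\theta\in(1/m,1/(1+s))$, and take $\gamma$ from Lemma 5. For $\lambda<1/\mu$, apply Lemma 2 with $\rho=2^{(1-\gamma)\lambda+\gamma\theta}$. Every exact protocol with $\ell\le\lambda k$ then has
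$$n/k\ge c\,2^{bF(\lambda)},\qquad F(\lambda)=\frac{1-\lambda+\gamma(\lambda-\theta)}\lambda.$$
We have $F(1/(1+s))>s$. By continuity, $F(\lambda)>s$ for some $\lambda\in(1/(1+s),1/\mu)$. For this $\lambda$ and large $b$, the bound exceeds $2\cdot2^{sb}$. ∎

### D. Constructions

Two exact constructions show that the hypotheses of these theorems matter.

**Proposition 2.** *Fix an integer $j\ge1$. For all $\mathcal A$ and $b$, there is an exact protocol with $n/k\le(Q\lceil\log Q\rceil)^{j-1}$ and $\ell/k\le1/j+1/\log Q$.*

*Proof.* Let $k=Q\lceil\log Q\rceil$, and store the sum of every nonempty set of at most $j$ coordinates. This takes at most $k^j$ nodes. Cut each class into sets of size $j$ and at most one smaller set, and read the corresponding nodes. This uses at most $k/j+Q$ accesses. ∎

Taking $j=s+1$ shows that for integer $s$ the gap closes, up to a polylogarithmic factor in storage. Taking $j=\lceil s\rceil$ shows that Theorem 3 is tight whenever $j-1<s\le j^2/(j+1)$.

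**Proposition 3.** *Fix $s>0$. If $\mathcal A$ is an arithmetic progression of size $q$, then $\lambda^1_{\mathcal A}(q^s,0)=1/(1+s)+o(1)$ as $q\to\infty$.*

*Proof.* The lower bound follows from Corollary 1. For the upper bound, first take $\mathcal A=[q]$. Fix integers $a,c\ge1$, and let $R=\lceil q^{1/a}\rceil$. For $\mathbf p\in[q]^a$, put $\Sigma(\mathbf p)=\{\mathbf u^T\mathbf p:\mathbf u\in[R]^a\}$.

For independent uniform $\mathbf p,\mathbf u,\mathbf u'$, we have $\mathbb P\{\mathbf u^T\mathbf p=\mathbf u'^T\mathbf p\}\le R^{-a}+1/q\le2/q$. For fixed $\mathbf p$, this probability is at least $1/|\Sigma(\mathbf p)|$. Jensen's inequality therefore gives $\mathbb E|\Sigma(\mathbf p)|^c\ge(q/2)^c$. So the set
$$G=\{(\mathbf p,\mathbf U\mathbf p):\mathbf p\in[q]^a,\ \mathbf U\in[R]^{c\times a}\}$$
has at least $q^a(q/2)^c$ points.

The difference set $[q]^{a+c}-G$ lies in a box with at most $(2q)^a(2aRq)^c$ integer points. For a uniformly random integer point $\mathbf z$ of this box, the translate $\mathbf z+G$ contains a given query with probability at least $2^{-a}(4aR)^{-c}$. By a union bound, some $O(R^c\log q)$ translates cover $[q]^{a+c}$.

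Use as columns these vectors $\mathbf z$, together with all $(\mathbf e_i,\mathbf u)$ for $i\in[a]$ and $\mathbf u\in[R]^c$. Every point of $G$ is a combination of $a$ columns of the second kind. This gives an exact protocol with
$$k=a+c,\qquad n=O(q^{c/a}\log q),\qquad\ell=a+1.$$
Take $c=\lceil sa\rceil-1$, so that $n\le q^sk$ for large $q$. Then $\ell/k$ is arbitrarily close to $1/(1+s)$ when $a$ is large. For a general progression $\alpha+\alpha'[q]$, replace each $\mathbf z$ by $\alpha\mathbf 1+\alpha'\mathbf z$. ∎

### E. Comparison

The table lists optimal access ratios for one query, in the limit $q\to\infty$. Every entry has matching upper and lower bounds.

| Redundancy | Vanishing error, any set | Exact, arithmetic progression | Exact, $\mathbb Q$-independent set |
|---|---|---|---|
| $q^{1/2}$ | $2/3$ | $2/3$ | $1$ |
| $q^{4/3}$ | $3/7$ | $3/7$ | $1/2$ |
| $q^{9/4}$ | $4/13$ | $4/13$ | $1/3$ |

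For instance, take a large generic set and redundancy $\sqrt q$. An exact protocol must read almost $k$ symbols on some query, while any positive error saves almost a third of them.

Two questions remain open. We do not know the limiting exact ratio for generic sets outside the intervals where Theorem 3 meets Proposition 2. We also do not know whether there is a jump at zero error for a single $\pm1$ query. By Theorem 1, such a jump would have to fit between the lower bound of [1] and the constructions of [2].
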